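# Self-calibration of super-resolution fluorescence microscopy using Gaussian speckle patterns

Claude

*Autonomous unpublished manuscript*

**Résumé** – Pour un speckle gaussien scalaire à pupille connexe et un détecteur linéaire injectif sur la bande du speckle, les cumulants d'ordres deux et trois des images remplacent tout étalonnage optique, à une transformation affine et à un facteur près. Si la réponse est invariante par translation et si sa fonction de transfert est presque partout non nulle sur cette bande, la résolution est doublée sans connaître cette réponse ni la covariance du speckle.

**Abstract** – Existing proofs of resolution doubling with unknown speckles require the point spread function (PSF) and the speckle covariance to be known. We show that neither is needed for scalar Gaussian speckle with a connected pupil, stationary or not. The detector may be any unknown linear system that is injective on the speckle band. The second and third cumulants of the images then determine the law of the speckle and everything that known patterns would reveal, up to an affine map and a brightness factor. For an unknown shift-invariant PSF whose transfer function is almost everywhere nonzero on the speckle band, every nonnegative integrable object is identified on the doubled band, up to translation and brightness. The reason is that a linear combination of pixels reaches skewness two only if it measures the illumination at a single point. We prove that this criterion is stable for flat pupils. For the ideal circular pupil, we derive a polynomial-time estimator with a finite-sample guarantee.

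## 1 Introduction

Structured illumination doubles the resolution of a fluorescence microscope [2], and the controlled patterns can be replaced by unknown speckles $I_m$ [3]. The usual model for an object $\rho\ge0$ is

$$y_m=h\star(\rho I_m)+\varepsilon_m. \tag{1}$$

When the speckle band matches that of the PSF $h$, the covariance of the images identifies $\rho$ on the doubled band [4]. The variance suffices if the speckle covariance equals $h$ [5]. Liu *et al.* [1] studied the consistency of the associated minimum contrast estimator.

All these results assume that $h$ and the speckle covariance are known. However, a sample that distorts the illumination also distorts the emitted light, often differently at each point. We therefore consider the model

$$y_{m,j}=\int f_j(x)I_m(x)\,dx+\varepsilon_{m,j},\qquad f_j=h_j\rho, \tag{2}$$

where the response $h_j$ of each pixel $j$ is unknown, as are the object and the speckle covariance. Under the injectivity condition of Definition 2, we prove that three moments of the data are as informative, for identifiability, as the patterns themselves, up to the choice of affine coordinates and of a brightness unit (Theorem 2). Two moments are not enough (Proposition 1).

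Several methods address unknown detection. Weinberg *et al.* [6] correct a shift-invariant PSF from the image covariance, treating the speckle as spatially white. Nonnegative matrix factorization recovers the fingerprints of isolated emitters, which can then be placed using the memory effect [7]. Bartels and Pinaud [8] prove a local, approximate separation result for finitely many weakly dependent sources. Here the sources form a strongly dependent continuum. Their positions are recovered from the illumination statistics, without sparsity or memory effect.

Maximizing non-Gaussianity is the basic idea of independent component analysis [9], and variance maximization has been used to focus light physically [10]. Other borrowed tools are credited where they appear.

## 2 Self-calibration principle

We write $\tilde f(q)=\int f(x)e^{-iq\cdot x}dx$. Operators carry the Hilbert–Schmidt norm unless stated otherwise.

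**Definition 1.** *A pupil is a nonempty connected set $P$ of one of two kinds: a bounded open subset of $\mathbb R^d$ (flat pupil), or a relatively open subset of a sphere centred at the origin of $\mathbb R^3$ (volume imaging, $d=3$). Let $\mu$ be a finite measure with continuous positive density on $P$, and let $G$ be a bounded operator on $L^2(\mu)$ with bounded inverse. Put $e_x(k)=e^{ik\cdot x}$ and $v_x=Ge_x$. A speckle is $I=|E|^2$, where $E$ is the centred circular Gaussian field with covariance $K(x,x')=v_x^*v_{x'}$.*

The choice $G=\mathrm{Id}$ gives a stationary speckle. We call the speckle *ideal* if, in addition, $\mu$ is the uniform probability on the unit disc of $\mathbb R^2$. Its intensity covariance is then the Airy pattern $\chi(x)=(2J_1(|x|)/|x|)^2$ used in [1].

An *experiment* consists of a speckle and a family of real functions $f_j\in L^1(\mathbb R^d)$. The noise is independent of the speckle, centred and Gaussian, with known covariance. It can be subtracted from the second cumulant and does not affect the third, so we omit it until Section 5.

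Put $A(f)=\int f(x)\,v_xv_x^*\,dx$ and $A_j=A(f_j)$. Wick's formula gives

$$\mathbb E y_j=\operatorname{Tr}A_j,\qquad \operatorname{Cov}(y_i,y_j)=\operatorname{Tr}A_iA_j,\qquad \operatorname{Cum}(y_i,y_j,y_l)=2\operatorname{Re}\operatorname{Tr}A_iA_jA_l. \tag{3}$$

Let $\mathcal H$ be the closed real span of the projections $\Pi_x=v_xv_x^*/\|v_x\|^2$. By (3), $\mathcal H$ is isometric to the closed span of the centred intensities in mean square. The projection $\Pi_x$ corresponds to the standardized value of $I(x)$.

To $A\in\mathcal H$ we associate the function $u_A(x)=v_x^*Av_x$, which determines $A$ and satisfies $\langle A,A(f)\rangle=\int fu_A$. Let $\mathcal U$ be the complex span of these functions.

The map $(k,l)\mapsto l-k$ is a submersion on $P\times P$, except at $l=\pm k$ in the spherical case. The image of its regular points is an open symmetric set $\Omega$, the *speckle band*. The image of $\mu\otimes\mu$ has a density $c$ that vanishes outside $\Omega$ and is locally bounded below in $\Omega$. Projecting a self-adjoint Hilbert–Schmidt operator $A$ onto $\mathcal H$ does not change $v_x^*Av_x$, and $G$ is invertible. Hence

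$$\mathcal U=\Big\{x\mapsto\int_\Omega\beta(q)e^{iq\cdot x}c(q)\,dq\ :\ \beta\in L^2(c\,dq)\Big\}. \tag{4}$$

The elements of $\mathcal U$ are thus entire functions of exponential type that tend to zero at infinity on $\mathbb R^d$. Moreover, $\mathcal U$ contains every function whose transform is in $C_c^\infty(\Omega)$.

**Definition 2.** *An experiment is complete if no nonzero $u\in\mathcal U$ satisfies $\int f_ju=0$ for all $j$. Equivalently, the $A_j$ span a dense subspace of $\mathcal H$.*

**Lemma 1.** *Let $\rho\ge0$ be integrable and nonzero. The experiment $f_j=h_j\rho$ is complete in each of the following cases:*

*(a) $h_j(x)=h(j-x)$ for $j\in\mathbb R^d$, with $\tilde h\in L^1$ and $\tilde h\ne0$ almost everywhere on $\Omega$;*

*(b) the $h_j$ are bounded, and $g\mapsto(\int h_jg)_j$ is injective on integrable functions vanishing outside $\{\rho>0\}$.*

*Proof.* Let a real $u\in\mathcal U$ annihilate all the $f_j$. In case (a), the transform of $\rho u$ vanishes on $\Omega$, so $\int\rho u^2=0$ by (4). In case (b), $\rho u=0$. In both cases the analytic function $u$ vanishes on a set of positive measure, so $u=0$. ∎

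Case (a) contains the microscope of [1]. Completeness also survives any injective linear scrambling of the images.

Second-order methods fail under arbitrarily small unknown spatial variations of the PSF.

**Proposition 1.** *Take the ideal speckle and model (1), with $h(x)=\rho(x)=(2\pi)^{-1}(1+|x|^2)^{-3/2}$. Let $\theta\in C_c^\infty(\mathbb R^2)$ be real and odd. For small $t$, there is a complete experiment with the same speckle, mean and covariance, whose object $\rho^t$ is positive and has transform $e^{it\theta}\tilde\rho$. Its responses satisfy $h^t_j(x)=(1+O(t))h(j-x)$ uniformly, and $\int h_j^t\,dj=1$.*

*Proof.* Define $f_j^t$ by multiplying $\tilde f_j$ by $e^{it\theta}$. This preserves the means $\tilde f_j(0)$ and the covariances $\int\tilde f_i\overline{\tilde f_j}\,c$. By (4), it also preserves completeness. We have $f_j^t=f_j+g_t\star f_j$, where $g_t$ is real and is $O(t)$ in each Schwartz seminorm. Since $f_j(x-s)\le C(1+|s|)^6f_j(x)$, it follows that $f_j^t=(1+O(t))f_j$. Take $\rho^t=\int f_j^t\,dj$ and $h_j^t=f_j^t/\rho^t$. ∎

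Here $\tilde\rho(q)=e^{-|q|}$, so every affine image of $\rho$ has a linear Fourier phase. The ambiguity is therefore not a change of coordinates.

We turn to the third order. For $A\in\mathcal H$ of norm one, define the contrast

$$D(A)=1-\operatorname{Tr}A^3. \tag{5}$$

If $A$ represents a standardized linear combination of pixels, the skewness of that combination is $2-2D(A)$. The contrast can thus be computed without knowing anything about the instrument.

## 3 Asymptotic analysis

In this section the cumulants are known exactly, as in the limit of infinitely many images.

**Theorem 1.** *The contrast is nonnegative, and $D(A)=0$ if and only if $A=\Pi_x$ for some $x$. The map $x\mapsto\Pi_x$ is a homeomorphism from $\mathbb R^d$ onto the set $\mathcal M$ of minimizers.*

*Proof.* The eigenvalues of $A$ satisfy $\sum\lambda_i^2=1$. Hence $\sum\lambda_i^3\le1$, with equality exactly for rank-one projections. In that case $G^{-1}A(G^{-1})^*=\psi\psi^*$ lies in the closed span of the $e_xe_x^*$. So $\psi(k)\overline{\psi(l)}$ is a limit, in $L^2_{\rm loc}(P\times P)$, of combinations of the kernels $e^{i(k-l)\cdot x}$. We show that $\psi$ is a multiple of some $e_x$. All derivatives are distributional.

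*Flat pupil.* These kernels are annihilated by $\partial_{k_a}+\partial_{l_a}$, so

$$\partial_a\psi\otimes\bar\psi+\psi\otimes\partial_a\bar\psi=0.$$

Testing in the second variable gives $\partial_a\psi=z_a\psi$ for a constant $z_a$. Substitution gives $z_a+\bar z_a=0$. As $P$ is connected, $\psi$ is a multiple of $e_x$ with $x=-iz\in\mathbb R^d$.

*Spherical pupil.* (Related functional equations are studied in [11].) Let $X_k=k\times\nabla_k$, whose components $X_a$ span the tangent planes. The operator $k\cdot X_l-l\cdot X_k$ annihilates $e^{i(k-l)\cdot x}$, so

$$\sum_a(k_a\psi)\otimes X_a\bar\psi=\sum_aX_a\psi\otimes(l_a\bar\psi).$$

The three functions $k_a\psi$ are linearly independent, because $\psi\ne0$ on a set of positive area. Testing in the second variable gives $X\psi=(Bk)\psi$ for a constant matrix $B$. Substitution shows that $B$ is Hermitian. Since $k\cdot X_k=0$, the form $k^TBk$ vanishes on a set of positive area, so $B^T=-B$. Thus $Bk=ik\times x$ for some real $x$. It follows that $X(\psi\bar e_x)=0$, and $\psi\bar e_x$ is constant.

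Finally, $x\mapsto\Pi_x$ is continuous. It is injective because $P$ is connected and lies in no affine hyperplane. By (4), $\Pi_x\to0$ weakly as $|x|\to\infty$. Hence $\Pi_{x_n}\to\Pi_x$ forces $(x_n)$ to be bounded, and then $x_n\to x$. ∎

The minimizers are thus the points of the sample. The next theorem shows that the data also determine their geometry.

**Theorem 2.** *For two complete experiments $(I,f_j)$ and $(I',f'_j)$ on $\mathbb R^d$ with the same pixel labels, the following are equivalent.*

*(i) The data have the same cumulants of orders two and three.*

*(ii) There are an invertible affine map $\varphi$ and a constant $\lambda>0$ such that $I'\circ\varphi$ has the law of $\lambda I$ and, for every $j$, the functions $f_j$ and $f_j^\sharp=\lambda|\det\nabla\varphi|\,f'_j\circ\varphi$ have the same Fourier transform on $\Omega$.*

*(iii) The data have the same law.*

Even with known patterns, only the restriction of $\tilde f_j$ to $\Omega$ can be learned, since it determines $A_j$. The affine map and the factor $\lambda$ are therefore the only losses.

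*Proof.* If (ii) holds, the primed data have the law of $(\int f_j^\sharp I)_j$. Also $A(f_j^\sharp-f_j)=0$ by (4), so $\int f^\sharp_jI=y_j$ almost surely. This gives (iii), which implies (i). Assume now (i).

*Step 1: matching the points.* By (3) and completeness, $A_j\mapsto A'_j$ extends to a linear isometry $O$ from $\mathcal H$ onto $\mathcal H'$ that preserves $\operatorname{Tr}A^3$. By Theorem 1, $O\Pi_x=\Pi'_{\varphi(x)}$ for a homeomorphism $\varphi$ of $\mathbb R^d$. Put $m(x)=\|v'_{\varphi(x)}\|^2/\|v_x\|^2$. This continuous function is bounded above and away from zero, and

$$u'_{OA}(\varphi(x))=m(x)\,u_A(x). \tag{6}$$

Hence $u'\mapsto(u'\circ\varphi)/m$ is a bijection from $\mathcal U'$ onto $\mathcal U$.

*Step 2: $\varphi$ is affine.* This is a weighted version of a known rigidity property of band-limited functions [12]. We use Hadamard's theorem: two entire functions of exponential type with the same zeros, counted with multiplicity, differ by a factor $e^{\alpha t+\beta}$.

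Fix a line $x(t)=x_0+t\omega$ and a coordinate $p(t)=\varphi_a(x(t))$. Choose $u'$ with transform in $C_c^\infty(\Omega')$ and $u'(\varphi(x_0))\ne0$. Put $g(t)=u'(\varphi(x(t)))/m(x(t))$. The functions $x_a^nu'(x)$ belong to $\mathcal U'$ for all $n\ge0$, and so does $e^{isx_a}u'(x)$ for small $s>0$. By (6), all the $gp^n$ and $ge^{isp}$ extend to entire functions of exponential type.

Thus $p=(gp)/g$ extends meromorphically. It has no pole, since a pole of $p$ would be a pole of $gp^n$ for large $n$. The functions $g$ and $ge^{isp}$ therefore have the same zeros, and $p$ is affine by Hadamard's theorem. This holds for every line and coordinate, so $\varphi$ is affine.

*Step 3: $m$ is constant.* Along a line, $mu$ and $(u'\circ\varphi)/m$ are now entire of exponential type for all $u\in\mathcal U$ and $u'\in\mathcal U'$. By (4), neither space has a common zero in $\mathbb C^d$. So $m$ extends along the line to an entire function without zeros. Hadamard's theorem, applied to $u$ and $mu$, gives $m(x(t))=e^{\alpha t+\beta}$. Since $m$ is positive and bounded, it is a constant $\lambda$. By (6),

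$$\int f_j^\sharp u_A=\int f'_ju'_{OA}=\langle OA,A_j'\rangle=\langle A,A_j\rangle=\int f_ju_A.$$

With (4), this proves that the transforms agree on $\Omega$.

*Step 4: the law of the speckle.* We use triple products, as in Bargmann's treatment of Wigner's theorem [13]. Let $K_1(x,y)=K'(\varphi(x),\varphi(y))/\lambda$. Put $\Delta=K(x,y)K(y,z)K(z,x)$, and define $\Delta_1$ likewise. The map $O$ preserves inner products and the polarized cubic form, so $|K_1|=|K|$ and $\operatorname{Re}\Delta_1=\operatorname{Re}\Delta$. Hence $(\Delta_1-\Delta)(\Delta_1-\bar\Delta)=0$. By analyticity, one factor vanishes identically.

Conjugating the primed field does not change its intensity, so we may assume $\Delta_1=\Delta$. Taking $z=0$ gives $K_1(x,y)=\gamma(x)K(x,y)\overline{\gamma(y)}$ on the dense set where $K(0,\cdot)\ne0$. Here $\gamma=K(0,\cdot)/K_1(0,\cdot)$ has modulus one. The intensities $\lambda^{-1}I'\circ\varphi$ and $I$ thus have the same law on this set, and everywhere by continuity. ∎

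**Corollary 1.** *Consider two experiments satisfying (i), with nonzero integrable objects $\rho,\rho'\ge0$.*

*(a) Unknown PSF. If both satisfy Lemma 1(a), then $\rho$ and a positive multiple of a translate of $\rho'$ have the same Fourier transform on $\Omega-\Omega$.*

*(b) Unknown medium. Suppose that both are complete, and that their nonnegative responses sum (or integrate) over $j$ to one at every point. Then $\rho$ and a positive multiple of $\rho'\circ\varphi$ have the same transform on $\Omega$. If both bands are the same ball, $\varphi$ is an isometry.*

For a circular pupil, $\Omega-\Omega$ is the doubled band of [1, 4].

*Proof.* Write $\varphi^{-1}(x')=Bx'+t$. By (4) and (6), $B^T\overline\Omega=\overline{\Omega'}$. This and summation over $j$ prove (b).

For (a), take the Fourier transform in $j$ of the identity in (ii). For almost every $k$ and, by continuity, all $q\in\overline\Omega$,

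$$\tilde h(k)\tilde\rho(k-q)=\lambda e^{iq\cdot t}\,\tilde h'(k)\tilde\rho'(k-B^Tq). \tag{7}$$

The open set $\Omega\cap\Omega'$ is nonempty. Indeed, the band of a flat pupil contains a neighbourhood of zero. The band of a spherical pupil contains all short nonzero vectors in some plane through zero, and two such planes share a line.

The moduli $|\tilde\rho|$ and $|\tilde\rho'|$ attain their maxima only at zero. For almost every $k\in\Omega\cap\Omega'$, the modulus of the left side of (7) is therefore maximal only at $q=k$, and that of the right side only at $B^Tq=k$. So $B^Tk=k$ on a set of positive measure, and $B=\mathrm{Id}$. Dividing (7) by its value at $q=k$ gives

$$\frac{\tilde\rho(k-q)}{\tilde\rho(0)}=e^{-i(k-q)\cdot t}\,\frac{\tilde\rho'(k-q)}{\tilde\rho'(0)}$$

for almost every $k\in\Omega$ and all $q\in\Omega$. Continuity finishes the proof. ∎

## 4 Stability of the contrast

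A camera with finitely many pixels is never complete. The next result needs no assumption on the detector.

**Theorem 3.** *Let $P$ be flat and $\mu$ uniform. There is a constant $C$, depending only on $P$ and the condition number of $G$, such that every unit $A\in\mathcal H$ satisfies*

$$\tfrac25D(A)\le\operatorname{dist}(A,\mathcal M)^2\le C\,D(A). \tag{8}$$

Thus a combination of pixels with skewness $2-\delta$, for small $\delta$, has correlation at least $1-C\delta$ with the illumination at one point. The constant does not depend on the object, the medium or the number of pixels. The main step is the following lemma.

**Lemma 2.** *Under the same assumptions, there is $C_0>1$, with the same dependence, such that $\operatorname{dist}(Q,\mathcal M)\le C_0\operatorname{dist}(Q,\mathcal H)$ for every rank-one orthogonal projection $Q$.*

*Proof.* The map $A\mapsto G^{-1}A(G^{-1})^*$, followed by normalization, is bi-Lipschitz on the unit sphere. So we may take $G=\mathrm{Id}$ and $\mu(P)=1$. Let $Q=\psi\psi^*$. We may assume that $\epsilon=\operatorname{dist}(Q,\mathcal H)$ is small.

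Put $P_s=P\cap(P-s)$ and $\psi_s=\psi(\cdot+s)$. Kernels in $\mathcal H$ are invariant under a joint shift of their variables, so for every $s$,

$$\|\psi_s\otimes\bar\psi_s-\psi\otimes\bar\psi\|_{L^2(P_s\times P_s)}\le2\epsilon. \tag{9}$$

In particular, the masses of $|\psi|^2$ on two subsets of $P$ that are translates of each other differ by at most $2\epsilon$. Fix a cube $S$ of side $\ell$ such that $S+[-\ell,\ell]^d\subset P$. Covering $P$ by finitely many translates of $S$ shows that $\|\psi\|_{L^2(S)}\ge1/C$.

For any vectors $a,b$ and $\theta=\arg b^*a$, expansion of both sides gives

$$\|aa^*-bb^*\|^2\ge\tfrac12\|b\|^2\|a-e^{i\theta}b\|^2.$$

For $s\in[-\ell,\ell]^d$, the integral $\int_{P_s}\psi_s\bar\psi\,d\mu$ is continuous in $s$, and it is nonzero by (9). It has a continuous argument $\theta(s)$ with $\theta(0)=0$, and

$$\|\psi_s-e^{i\theta(s)}\psi\|_{L^2(P_s)}\le C\epsilon. \tag{10}$$

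Suppose that $s$, $t$ and $s+t$ lie in $[-\ell,\ell]^d$. Comparing on $S$ the shift by $s+t$ with two successive shifts shows that $\theta(s+t)-\theta(s)-\theta(t)$ is within $\delta=C\epsilon$ of $2\pi\mathbb Z$. By continuity on this convex set of pairs, it is within $\delta$ of zero.

We now use the doubling argument of Hyers [14]. Subtract from $\theta$ a linear form $s\cdot x$, so that it vanishes at coordinate $\ell$ on each axis. On the segment $[0,\ell]$ of an axis, let $|\theta|$ attain its maximum $m$ at $s$. If $s\le\ell/2$, doubling $s$ gives $m\ge2m-\delta$. Otherwise $|\theta(\ell-s)|\ge m-\delta$, and doubling $\ell-s$ gives $m\ge2m-3\delta$. Thus $m\le3\delta$, and approximate additivity gives $|\theta|\le5d\delta$ on the whole cube.

Put $\psi_0=\psi\bar e_x$. Squaring (10) and integrating over $s$ yields

$$\iint_{|k-l|_\infty\le\ell}|\psi_0(k)-\psi_0(l)|^2\,d\mu\,d\mu\le C\epsilon^2.$$

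Cover $P$ by finitely many of its nonempty intersections with open cubes of side $\ell$. On each piece, $\psi_0$ is within $C\epsilon$ of its mean in $L^2$. The means on overlapping pieces differ by at most $C\epsilon$. Since $P$ is connected, $\psi_0$ is within $C\epsilon$ of a constant, and $\|Q-\Pi_x\|\le C\epsilon$. ∎

*Proof of Theorem 3.* Let $\lambda_1\ge0$ be the top of the spectrum of $A$. From $D(A)=\sum\lambda_i^2(1-\lambda_i)$ we get

$$1-\lambda_1\le D(A)\le(1-\lambda_1)+2(1-\lambda_1^2)\le5(1-\lambda_1).$$

The lower bound follows from $\|A-\Pi_x\|^2\ge2(1-\lambda_1)$. The upper bound is trivial if $\lambda_1=0$. Otherwise, the projection $Q$ on a top eigenvector satisfies $\|A-Q\|^2\le2D(A)$, and Lemma 2 gives $\operatorname{dist}(A,\mathcal M)\le(1+C_0)\|A-Q\|$. ∎

## 5 Skewness based marginal estimator

We now take the ideal speckle, $N$ pixels, $M$ independent images, and noise of known covariance $\sigma^2\mathrm{Id}$. The $f_j$ are unknown. We assume that the noiseless covariance matrix $\Gamma$ is invertible, and put

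$$\zeta=1+\frac{\sigma^2}{\lambda_{\min}(\Gamma)},\qquad V=\operatorname{span}(A_1,\dots,A_N),\qquad\eta(x)=\operatorname{dist}(\Pi_x,V).$$

Thus $\eta(x)$ is the root-mean-square error of the best linear prediction of $I(x)$ by a calibrated, noiseless camera. For the first $N$ pixels of a complete sequence, Dini's theorem shows that $\eta\to0$ uniformly on compact sets as $N\to\infty$.

The estimator combines random tensor contractions [15] with the tensor power method [16]. Its parameters are a tolerance $\epsilon$, a number of trials $n$ and a constant $C_1$.

1. Let $\hat\Gamma$ be the empirical covariance minus $\sigma^2\mathrm{Id}$. Let $\hat T$ be half the empirical third central moment tensor of $\hat\Gamma^{-1/2}y$.
2. In each trial, draw a standard Gaussian $g\in\mathbb R^N$. Let $a$ be a unit eigenvector for the largest eigenvalue of $\hat T(g,\cdot,\cdot)$.
3. Repeat $a\leftarrow\hat T(a,a,\cdot)/|\hat T(a,a,\cdot)|$ a total of $\lceil C_1\log(1/\epsilon)\rceil$ times. Keep $a$ if it is defined and $1-\hat T(a,a,a)\le C_1\epsilon^2$.

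**Theorem 4.** *For each $r\in(0,1/20]$ there are constants $C_1,C$ with the following property. Let $0<\epsilon\le1/C$ and $0<\alpha<1$. Suppose that $\eta\le\epsilon$ on a disc $\mathcal B$ of radius $R\ge1$, and that*

$$M\ge\frac{C\zeta^3N^3}{\alpha\epsilon^4},\qquad n\ge(CN)^C\log\frac{CR}{\alpha}.$$

*With probability at least $1-\alpha$, one can assign to the retained vectors $a_i$ points $x_i$ such that:*

*(a) every point of $\mathcal B$ is within $r$ of some $x_i$;*

*(b) $|a_i-a_l|$ is within $C\epsilon$ of $\sqrt{2-2\chi(x_i-x_l)}$;*

*(c) for all $t\in\mathbb R^N$,*

$$\Big|t^T\hat\Gamma^{1/2}a_i-\sum_jt_j\,(\chi\star f_j)(x_i)\Big|\le C\epsilon\sqrt{t^T\Gamma t}.$$

By (c), $\hat\Gamma^{1/2}a_i$ estimates the image that the camera would record under a perfect focal spot at $x_i$.

*Proof.* Identify $V$ with $\mathbb R^N$ through the orthonormal basis $B_i=\sum_j(\Gamma^{-1/2})_{ij}A_j$, and put $T_{ijl}=\operatorname{Re}\operatorname{Tr}B_iB_jB_l$. Tensors carry the Frobenius norm.

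*Step 1: a dimension-free bound.* We claim that $\|T(A,\cdot,\cdot)\|\le\kappa\|A\|$ for an absolute constant $\kappa$.

Write the kernel of $A$ as $\beta(k-l)$, so that $\|A\|^2=\int|\beta|^2c$. Let $b(p,q)$ be the density of $(k_2-k_3,k_3-k_1)$ for three independent points of law $\mu$. Bessel's inequality in $L^2(c\otimes c)$ gives

$$\sum_{i,l}|\operatorname{Tr}AB_iB_l|^2\le\iint|\beta(-p-q)|^2\frac{b(p,q)^2}{c(p)c(q)}\,dp\,dq. \tag{11}$$

We have $b\le\min(c(p),c(q))$ and $\int b(p,s-p)\,dp=c(s)$. Among three points of the unit disc, two are within $\sqrt3$ of each other. So wherever $b>0$, one of $c(p)$, $c(q)$, $c(p+q)$ is at least an absolute constant $c_0>0$.

Fix $s=p+q$. If $c(s)\ge c_0$, we use that the fraction in (11) is at most one and is supported in $|p|\le2$. Otherwise the fraction is at most $b/c_0$. In both cases its integral over $p$ is at most $4\pi c(s)/c_0$. This proves the claim, and also $\|T\|\le\kappa\sqrt N$.

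*Step 2: sampling error.* Each coordinate of $z=\Gamma^{-1/2}(y-\mathbb Ey)$ is a centred Gaussian quadratic form of variance one, plus Gaussian noise of variance at most $\zeta$. Its sixth moment is at most $C\zeta^3$. Put $\delta=(\zeta N)^{3/2}/\sqrt{\alpha M}$. By Markov's inequality, with probability at least $1-\alpha/2$, the empirical moments of $z$ of orders $p=1,2,3$ have errors at most $C\delta(\zeta N)^{(p-3)/2}$.

On this event, the third central moment has error at most $C\delta$, and $S=\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$ satisfies $\|S-\mathrm{Id}\|\le C\delta/\sqrt N$. Moreover, $\hat\Gamma^{-1/2}\Gamma^{1/2}=US^{-1/2}$ with $U$ orthogonal. We condition on the data and rotate all vectors of the algorithm by $U^T$, which preserves the law of $g$. By Step 1 and the assumption on $M$,

$$\|\hat T-T\|\le C\delta\le\epsilon^2. \tag{12}$$

*Step 3: local convergence.* Let $A\in V$ have norm one, and suppose that $s=\|A-\Pi_x\|$ is small. Its top eigenvalue $\lambda_1$ is at least $1-s^2/2$. Its top eigenprojection $Q=\psi\psi^*$ satisfies

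$$\|A^2-Q\|\le2s^2,\qquad\|Q-\Pi_x\|\le\frac{s}{1-2s}.$$

For the second bound, put $Z=A-\Pi_x$ and $\Pi^\perp=\mathrm{Id}-\Pi_x$. The identity $\lambda_1\Pi^\perp\psi=\Pi^\perp Z\psi$ gives $(\lambda_1-s)\|\Pi^\perp\psi\|\le\|\Pi^\perp Ze_x\|\le s/\sqrt2$. Also $\|Q-\Pi_x\|=\sqrt2\|\Pi^\perp\psi\|$.

Let $\Pi_{x'}$ be a nearest point of $\mathcal M$ to $Q$. It exists because $\Pi_x\to0$ weakly at infinity. Lemma 2 and Pythagoras' theorem give

$$\|\operatorname{proj}_{\mathcal H}Q-\Pi_{x'}\|\le\gamma\|Q-\Pi_{x'}\|,\qquad\gamma=\sqrt{1-C_0^{-2}}<1.$$

Since $T(A,A,\cdot)=\operatorname{proj}_VA^2$, we obtain

$$\|\hat T(A,A,\cdot)-\Pi_{x'}\|\le\frac{\gamma s}{1-2s}+2s^2+\eta(x')+\epsilon^2.$$

Suppose that $s$ and $\epsilon$ are small and $x'\in\mathcal B$. The normalized iterate is then within $\frac{1+\gamma}2s+3\epsilon$ of $\Pi_{x'}$. Also $\|\Pi_{x'}-\Pi_x\|\le3s$.

Start within $s_0$ of $\Pi_x$, where $x\in\mathcal B$ is at least $r/4$ from the boundary. By induction, the total drift in $\mathcal M$ is at most $C(s_0+\epsilon\log(1/\epsilon))$. For $s_0$ and $\epsilon$ small in terms of $r$, all successive points therefore stay within $r/4$ of $x$, hence in $\mathcal B$. The last iterate is within an absolute multiple of $\epsilon$ of the corresponding projection. By (8) and (12), it is retained if $C_1$ is large enough.

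*Step 4: initialization.* For such an $x$, let $w$ be the unit vector along $\operatorname{proj}_V\Pi_x$, so that $\|w-\Pi_x\|\le2\epsilon$. The map $B\mapsto(\Pi_xB+B\Pi_x)/2$ has the simple eigenvalue $1$, with eigenvector $\Pi_x$. Its other eigenvalues are $1/2$ and $0$. Hence, for unit $a$,

$$\hat T(w,a,a)\le\tfrac12(1+\langle a,w\rangle^2)+C\epsilon,\qquad\hat T(w,w,w)\ge1-C\epsilon. \tag{13}$$

We use the following inequality [17]. For symmetric $N\times N$ matrices $T_i$ and independent standard Gaussians $g_i$,

$$\Pr\Big(\big\|\textstyle\sum g_iT_i\big\|_{\rm op}\ge t\Big)\le2Ne^{-t^2/(2v)},\qquad v=\big\|\textstyle\sum T_i^2\big\|_{\rm op}.$$

Write $g=\tau w+g'$ with $g'\perp w$. For $\hat T(g',\cdot,\cdot)$, Step 1 and (12) give $v\le(\kappa+1)^2$. With probability at least $1/2$, its operator norm is thus at most $\Lambda=(\kappa+1)\sqrt{2\log4N}$. If also $\tau>0$, comparing the top eigenvector $a$ with $w$ through (13) gives

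$$1-\langle a,w\rangle^2\le C\epsilon+4\Lambda/\tau.$$

The variable $\tau$ is a standard Gaussian independent of $g'$. So, with probability at least $(CN)^{-C}$, one of $\pm a$ is within $s_0$ of $\Pi_x$. The sign disappears at the first iteration. A union bound over an $r/4$-net of the concentric disc of radius $R-r/4$ proves (a).

*Step 5: the outputs.* By (12) and Theorem 3, every retained vector is within $C\epsilon$ of some $\Pi_{x_i}$. For the successful trials above, we take the point found in Step 3. Since $\|\Pi_x-\Pi_{x'}\|^2=2-2\chi(x-x')$, we obtain (b).

Finally, the operator $\sum t_jA_j$ has coordinates $\Gamma^{1/2}t$, and $\langle A_j,\Pi_x\rangle=(\chi\star f_j)(x)$. In the original coordinates, $t^T\hat\Gamma^{1/2}a_i=\langle\Gamma^{1/2}t,S^{1/2}U^Ta_i\rangle$. The Cauchy–Schwarz inequality gives (c). ∎

**Placing the points.** Correlations now give distances, as in camera calibration from pixel streams [18]. As a function of $|x|$, $\sqrt{2-2\chi}$ is increasing and bi-Lipschitz on $[0,3]$, and beyond $3$ it exceeds its value at $3$. So (b) gives $\min(|x_i-x_l|,3)$ within $C\epsilon$.

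Call a triple a *frame* if its estimated sides lie in $[0.4,0.7]$. Such triangles are uniformly nondegenerate, so a frame locates, with error $C\epsilon$, every point whose estimated distances to its vertices are below $2.5$. By (a), frames occur throughout $\mathcal B$. Starting from any frame in $\mathcal B$, a breadth-first search reaches every $x_i\in\mathcal B$ after $O(R)$ changes of frame. Each change is an isometry known within $C\epsilon$, so the accumulated angular error is $O(R\epsilon)$. The positions are therefore recovered within $CR^2\epsilon$, up to one common isometry.

## 6 Conclusion and perspectives

For Gaussian speckle and complete detection, third-order statistics replace both the knowledge of the patterns and the optical calibration. Under the transfer condition of Lemma 1(a), resolution doubling survives an unknown shift-invariant PSF. Through an unknown complete medium that collects light uniformly, the object remains identifiable on the illumination band, up to an affine map and a brightness factor.

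The quantitative results are narrower than the identifiability theorem. Stability is proved for flat pupils, and the estimator is analysed only for the ideal speckle. It returns focal-spot images, which must still be deconvolved. Its cost is polynomial with an exponent that we have not optimized, its sample size depends on the conditioning factor $\zeta$, and it has not been tested numerically. Sharp rates, photon noise and vector fields at high numerical aperture remain to be studied.
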